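# Exception Trees: A Faster Algorithm for Computing Minimum-Size Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision tree is easiest to understand when it is small. The minimum-size decision tree problem (MSDT) asks for a tree with the fewest cuts that is consistent with $n$ labeled examples in $\mathbb R^d$. Staus et al. [AAAI '25] solved it in $O((\delta D\log s)^s\cdot sn)$ time. Here $s$ is the optimal size, $D$ is the largest domain size, and $\delta$ is the largest number of features in which two examples of different classes differ. We remove the dependence of the base on $s$: MSDT can be solved deterministically in $O(\delta D)^s\cdot(nd)^{O(1)}$ time. For binary features, the exponential factor is $O(\delta)^s$. Lowering its exponent by a constant factor would beat exhaustive search for CNF satisfiability with unbounded clause width. If some optimal tree is known to have depth at most $h$, the exponent can be replaced by $7s/8+h/3$.

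## 1 Introduction

A decision tree classifies an example by sending it through a sequence of threshold tests, called cuts. Given training data, one would like to find a tree that makes no error and uses as few cuts as possible. This problem is NP-hard (Hyafil and Rivest 1976; Ordyniak and Szeider 2021), which has led to the study of algorithms that are fast when a few parameters are small.

Ordyniak and Szeider (2021) proved fixed-parameter tractability for the combination of the size $s$, the domain size $D$, and the maximum difference $\delta$. Eiben et al. (2023) showed that $s$ and $\delta$ suffice. Komusiewicz et al. (2023) introduced witness trees and obtained the running time $O((6\delta Ds)^s\cdot sn)$. The work closest to ours is that of Staus et al. (2025), who improved this to $O((\delta D\log s)^s\cdot sn)$. Theirs is the best published bound in these three parameters that we know of.

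The witness-tree algorithm repeatedly takes two examples that must be separated. It guesses one of the at most $\delta D$ cuts between them, and then it guesses where in the tree this cut belongs. The second guess is responsible for the factor $\log s$.

We show that, up to a constant in the base, only the first guess has to be paid for: **MSDT can be solved in $O(\delta D)^s\cdot(nd)^{O(1)}$ time** (Theorem 5.2). The algorithm is deterministic and allows any number of classes. Known reductions indicate that the exponent of $\delta$ is optimal (Section 6). Those reductions produce path-like trees, and for shallow trees we obtain a smaller exponent (Theorem 5.3).

The proof has three ingredients. First, we view a decision tree as a nested list of exceptions and build it depth-first. A small subtree is moved upwards for as long as it stays correct, so only some large subtrees need an expensive guess of their position (Section 3). Second, we split the search into two parts, each of which uses cuts of the other without constructing the subtrees behind them. If there are many expensive guesses, then both parts omit enough cuts to pay for them (Section 4). Finally, we enumerate the two parts independently and join them through a table (Section 5).

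Several underlying ideas come from earlier work. Branching on the differences between two examples is used by Ordyniak and Szeider (2021). Our small subtrees grow much like witness trees. Staus et al. (2025) already exploit that the position of a cut relative to a correct subtree need not be guessed. We also use heavy paths (Sleator and Tarjan 1983) and the meet-in-the-middle method (Horowitz and Sahni 1974).

The improvement concerns the asymptotic dependence on the parameters. The constant in our base is large, our polynomial factor is not linear in $n$, and the table takes exponential space. A variant with base $O(\delta D\log(\delta D))$ needs only polynomial space (Corollary 3.5).

## 2 Preliminaries

A *data set* consists of a set $E\subseteq\mathbb R^d$ of $n$ examples and a class $\lambda(e)$ for each $e\in E$. We assume that at least two classes occur. In every dimension $i$, fix one threshold $t$ between each two consecutive values. Each such pair $(i,t)$ is a *cut*. Its two *sides* are $\{e\in E: e[i]\le t\}$ and $\{e\in E:e[i]>t\}$, so a side is never all of $E$.

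Let $D$ be the largest number of values in a dimension. Over all pairs of examples of different classes, let $\delta$ be the largest number of dimensions in which they differ, and let $\Delta$ be the largest number of cuts that separate them. Then
$$1\le\Delta\le\delta(D-1).$$
Two examples of the same class are separated by at most $2\Delta$ cuts, as one sees by comparing both with an example of another class.

A *decision tree* $T$ is a rooted binary tree with a cut at each inner vertex and a class at each leaf. An example travels from the root to a leaf according to the sides that contain it. The tree is *perfect* if every example reaches a leaf of its own class. Its *size* $|T|$ counts the inner vertices, and its *depth* is the largest number of inner vertices on a root-to-leaf path. A *subtree* consists of a vertex and all its descendants.

> **Minimum-Size Decision Tree (MSDT)**
> *Instance:* A data set $(E,\lambda)$.
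> *Task:* Compute a perfect decision tree of least size.

We denote the least size by $s$. In a perfect tree of size $s$, every leaf is reached by an example and every inner vertex by two classes, since otherwise a vertex could be removed. In particular, no cut occurs twice on a root-to-leaf path.

We write $O(x)^s$ for $(cx)^s$ with an absolute constant $c$. In any rooted tree, a vertex counts as its own ancestor. Statements marked with (★) are proved in the appendix.

## 3 Base version – the exception-tree algorithm

**Exception trees.** We use the standard correspondence between binary trees and ordered trees. The resulting classifiers are also known as ripple-down rules (Compton and Jansen 1990). We speak of *vertices* in decision trees and of *nodes* in exception trees.

**Definition 3.1.** An *exception tree* $P$ is an ordered rooted tree in which each node $v$ carries a set $H_v$. This set is a side, except that the root may carry $E$. Let $H(P)$ be the set of the root.

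An example of $H(P)$ starts at the root and repeatedly moves to the first child whose set contains it. It *stops* when there is no such child. A *conflict* of $P$ is a pair of examples of $H(P)$ that have different classes and stop at the same node. We call $P$ *perfect on* $X\subseteq E$ if $X$ contains no conflict of $P$.

Fix an example $z$, the *anchor*. A decision tree $T$ is converted into an exception tree $F(T,z)$ as follows. Walk down from the root of $T$, always taking the branch whose side contains $z$. The final leaf becomes the root node. The subtrees hanging off the walk, from top to bottom, are converted by the same rule and become its children. Each child carries the side that leads into its subtree, and the overall root carries $E$.

Let $T_v$ be the subtree of $T$ from which node $v$ was made. The nodes in the subtree of $v$ correspond to the leaves of $T_v$, so $v$ has $|T_v|$ proper descendants. Every example stops at the node corresponding to its leaf. No side in $F(T,z)$ contains $z$.

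Conversely, consider a conflict-free exception tree with root set $E$ and $k+1$ nodes. Replacing each sequence of children by a path of cuts turns it into a perfect decision tree of size $k$.

A list $(P_1,\dots,P_m)$ of exception trees is a *solution list* if $H(P_m)=E$, all other root sets are sides, and each $P_i$ is perfect on $E\setminus\bigcup_{j<i}H(P_j)$. Its *size* is its total number of nodes minus one. Making $P_1,\dots,P_{m-1}$ the first children of the root of $P_m$ yields a perfect decision tree of that size. For any list $G$, let $\mathcal H(G)=\{H(P):P\in G\}$.

**State of the search.** The algorithm keeps a global list $G$ of finished exception trees and a global set $B$ of *borrowed* sides. Both are initially empty. An example is *covered* if it lies in a member of $\mathcal H(G)\cup B$. Borrowing is needed only from Section 4 on.

A *frame* $a$ represents a node under construction. It has a set $H_a$, a list $L_a$ of finished exception trees, and possibly a parent frame $p$. Its *region* is
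$$R_a=(R_p\cap H_a)\setminus\bigcup_{P\in L_a}H(P),$$
where $R_p=E$ if there is no parent. Regions always refer to the current lists, so they only shrink over time.

The *chain* of $a$ is the sequence $a=a_0,a_1,\dots,a_k$ obtained by following parents. We have $R_{a_0}\subseteq\dots\subseteq R_{a_k}$. The *level* of a pair in $R_{a_k}$ is the least $j$ such that $R_{a_j}$ contains it.

**Description of the algorithm.** Algorithm 1 depends on the anchor $z$ and an integer $q\ge2$. A guess stands for branching over all options. Pairs are listed in a fixed order, which also breaks ties between equal levels.

The procedure `Build` constructs a subtree at a prescribed position. The procedure `Lift` constructs a subtree of at most $q$ nodes and attaches it to the highest frame of the chain at which it is correct.

```text
Algorithm 1: The exception-tree algorithm.

Top(H):
  P ← Build(H, none); append P to G

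Build(H, p):
  a ← new frame with set H, parent p, and an empty list
  loop
    π ← First(pairs in R_a with different classes)
    if π = ⊥: return the tree with root set H and children L_a
    Place(Select(π), a)

Place(H, a): guess one of
  top:   Top(H)
  skip:  add H to B
  nest:  P ← Build(H, a); append P to L_a
  jump:  guess b among the first Δ frames after a on its chain;
         P ← Build(H, b); append P to L_b
  lift:  Lift(H, a)

Lift(H, a):
  (a_0, ..., a_k) ← chain of a;  P ← a single node with set H
  loop
    π ← First(conflicts of P in R_{a_k}, by increasing level)
    j ← level of π, or k+1 if π = ⊥
    guess one of
      stop (if j ≥ 1): append P to L_{a_{j-1}}; return
      grow (if π ≠ ⊥ and P has fewer than q nodes):
           add a leaf with set Select(π) to P at a guessed position
      help (if π ≠ ⊥): Place(Select(π), a)

First(Q):
  loop
    if every pair in Q has a covered example: return ⊥
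    π ← first pair in Q with no covered example
    guess one of
      accept: return π
      borrow: add Select(π) to B

Select({x, y}):
  guess and return a side that contains x or y, but not z
```

A *run* is an execution of `Top`$(H)$, where $H$ is a side or $E$, under one sequence of guesses. Its *cost* is the number of calls of `Select` plus the number of jumps. A run with *budget* $t$ is cut off just before its cost would exceed $t$.

**Lemma 3.2 (★).** Every tree appended to $G$ is perfect on the examples that are uncovered just before it is appended.

**Lemma 3.3 (★).** For given $z$ and $H$, all runs with budget $t$ can be enumerated in $O(q\Delta)^t\cdot(nd)^{O(1)}$ time and in space polynomial in $n,d,t$.

**The reference run.** Fix a perfect tree $T$ of size $s$ and let $F=F(T,z)$. The children of the root of $F$ are its *top nodes*. For a top node $v$, let $w(v)$ be the largest number of disjoint subtrees of $T_v$ that have at least $q$ leaves each. Let $W$ be the sum of these numbers. The trees $T_v$ of the top nodes have $s$ leaves in total, so $W\le s/q$.

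**Lemma 3.4 (★).** There is a complete run $\rho$ of `Top`$(E)$ with the following properties.

1. It never skips or borrows, and it ends with a solution list of size $s$.
2. Its calls of `Select` correspond bijectively to the non-root nodes of $F$, and the call for $v$ returns $H_v$.
3. It uses the option *top* exactly for the top nodes. A proper descendant of a top node $v$ is selected while the innermost active call of `Top` is the one for $v$.
4. Its number $J$ of jumps is at most $\max\{0,W-1\}$.

We call $\rho$ the *reference run*. Its cost is $s+J$, which already gives a base independent of $s$.

**Corollary 3.5 (★).** MSDT can be solved in $O(\Delta\log(2\Delta))^s\cdot(nd)^{O(1)}$ time and polynomial space.

## 4 Borrowed sides

It remains to pay for the $J$ jumps while keeping $q$ constant. Different calls of `Top` affect one another only through the covered examples. A run can therefore omit some of these calls and borrow their sides when it needs them. Borrowing $H_v$ costs one selection, and the $|T_v|$ selections below $v$ are saved.

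The next lemma divides the reference run into two runs that both save a substantial amount.

**Lemma 4.1 (★).** Give the top nodes nonnegative weights with sum $\Omega$ and maximum $M<\Omega$. Then the final list of $\rho$ can be written as a concatenation $G_1G_2G_3$, and there are two runs with the following properties.

1. The *inner run* is an initial part of a run. It ends by appending to $G$ a tree whose root set is a side. At that moment, $G=G_2$ and $B\subseteq\mathcal H(G_1)$.
2. The *outer run* is a complete run of `Top`$(E)$. It ends with $G=G_1G_3$ and $\emptyset\ne B\subseteq\mathcal H(G_2)$. When $B$ first becomes nonempty, $G=G_1$.
3. For each of the two runs, there is a set $U$ of top nodes of total weight at least $(\Omega-M)/3$ such that the run has cost at most
$$s+J-\sum_{v\in U}|T_v|.$$

## 5 List caching

To combine an inner run with an outer run, it suffices to know which sides each borrows from the other. We can thus enumerate them separately. Given $q$ and a budget $t$, the algorithm `Join`$(q,t)$ performs two steps for every anchor $z\in E$.

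**Filling the table.** Enumerate all runs of `Top`$(H)$ with budget $t$, for every side $H$ and for $H=E$. Whenever a tree whose root set is a side has been appended to $G$, consider every subset $I\subseteq\mathcal H(G)$. Store $G$ under the key $(B,I)$, keeping for each key a list with the fewest nodes.

**Querying the table.** Enumerate all complete runs of `Top`$(E)$ with budget $t$. If such a run ends with $B=\emptyset$, its list is a *candidate*. Otherwise, write its list as $G_1G_3$, where $G_1$ is the list at the moment when $B$ first became nonempty. For every $I\subseteq\mathcal H(G_1)$ such that a list $G_2$ is stored under $(I,B)$, the list $G_1G_2G_3$ is a candidate.

**Lemma 5.1 (★).** `Join`$(q,t)$ takes $O(q\Delta)^t\cdot(nd)^{O(1)}$ time, and every candidate is a solution list. If, for some anchor, the reference run or both runs of Lemma 4.1 have cost at most $t$, then some candidate has size $s$.

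For $q=7$ and an anchor at the end of a suitable heavy path, the savings in Lemma 4.1 are at least $J$. Hence the budget $s$ is enough, and we obtain our main result.

**Theorem 5.2 (★).** MSDT can be solved deterministically in $O(\Delta)^s\cdot(nd)^{O(1)}$ time, and hence in $O(\delta D)^s\cdot(nd)^{O(1)}$ time.

For shallow trees, the savings can be made larger than the number of jumps by a constant fraction of $s$.

**Theorem 5.3 (★).** Given a number $h$ such that some minimum-size perfect tree has depth at most $h$, MSDT can be solved in $O(\delta D)^{7s/8+h/3}\cdot(nd)^{O(1)}$ time.

## 6 A lower bound

The following statement combines the Hitting Set reduction of Ordyniak and Szeider (2021) with the variable grouping of Pătraşcu and Williams (2010). We claim no novelty for it and include it for comparison with Theorem 5.2.

**Proposition 6.1 (★).** Let $0<\varepsilon<1$ and let $f$ be any function. Suppose that MSDT with $D=2$ can be solved in $f(s)\cdot\delta^{(1-\varepsilon)s}\cdot(nd)^{O(1)}$ time. Then satisfiability of CNF formulas with $N$ variables and $m$ clauses of arbitrary width can be decided in $2^{(1-\varepsilon/2)N}\cdot(N+m)^{O(1)}$ time.

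The recently announced subexponential algorithms for fixed clause width do not by themselves give such an algorithm. Kundu et al. (2026) discuss the distinction between fixed and unbounded width.

## 7 Outlook

For bounded domains, Theorem 5.2 attains the exponent of $\delta$ that Proposition 6.1 suggests is optimal. Three questions remain.

First, can the same base be achieved in polynomial space, or with a linear dependence on $n$? Corollary 3.5 achieves polynomial space at the price of a logarithmic factor in the base.

Second, can the base be lowered to $\delta\cdot(\log D)^{O(1)}$? Our algorithm guesses every threshold explicitly, so for very large domains the algorithm of Eiben et al. (2023) may be faster.

Finally, we have not implemented the algorithm. Staus et al. (2025) report that the optimal trees of their benchmark instances are mostly well balanced. Theorem 5.3 suggests that borrowing could be useful on such instances.

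# Appendix

## A Additional Material for Section 3

### A.1 Proof of Lemma 3.2

We prove two statements by induction over time:

- A tree appended to $L_b$ is perfect on the uncovered part of $R_b$, taken just before it is appended.
- A tree returned by `Build`$(H,p)$ is perfect on the uncovered part of $R_p$.

When `Lift` stops, every uncovered conflict of $P$ in $R_{a_k}$ has level at least $j$. So none lies in $R_{a_{j-1}}$. For the options *nest* and *jump*, the first statement follows from the second.

Now suppose that `Build` with frame $a$ returns a tree that has an uncovered conflict in $R_p$. If its two examples stop at the root, they lie in $R_a$, and `First` would not have returned $\bot$. Otherwise, they enter the same tree $P\in L_a$ and form a conflict of $P$. They lie in $R_p\cap H_a$ and avoid the root sets of the trees before $P$ in $L_a$. Regions and the set of uncovered examples only shrink. Hence both examples were uncovered and in $R_a$ just before $P$ was appended, which contradicts the first statement.

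The lemma is the second statement for a frame without a parent. ∎

### A.2 Proof of Lemma 3.3

Consider a run with $r$ selections and $j$ jumps, where $r+j\le t$. Every call of `Build` or `Lift` but the first is caused by its own selection, so there are at most $r+1$ such calls. Every loop iteration, apart from the last one of its call, makes a selection. Each iteration of `Build` or `Lift` calls `First` once. The run therefore has $O(r+1)$ calls and iterations, and it takes polynomial time.

A selection has at most $4\Delta$ options, and a jump has at most $\Delta$ targets. A leaf can be added to an ordered tree with fewer than $q$ nodes in fewer than $2q$ ways, and this happens at most $r$ times. Each of the remaining $O(r+1)$ guesses has at most five options.

Along any run, the product of the numbers of options is thus at most $K=c^{t+1}(q\Delta)^t$ for a constant $c$. Uniformly random guesses produce each run with probability at least $1/K$, so there are at most $K$ runs. Backtracking enumerates them in polynomial space. ∎

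### A.3 Proof of Lemma 3.4

A node of $F$ that is neither the root nor a top node is *large* if its subtree has at least $q$ nodes, and *small* otherwise. We use the following observation.

> **(∗)** Suppose that an example $x$ lies in the sets of all ancestors of a node $y$ of $F$ but does not stop at $y$. Then $x\in H_u$ for a node $u$ that is a child of $y$ or an earlier sibling of an ancestor of $y$.

Indeed, $x$ cannot stop at a proper ancestor of $y$, because the set of the next ancestor contains $x$. Take as $u$ the first node visited by $x$ that is not an ancestor of $y$. Since $z\notin H_u$, the side $H_u$ is an option of `Select` for any pair containing $x$.

**Invariants.** In $\rho$, the procedure `First` always accepts. Each selection *discovers* a new non-root node of $F$. Each call of `Build` or `Lift` *handles* a node $v$ and has the argument $H_v$. The initial call handles the root. We maintain four invariants.

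- **(I1)** `Build` handles the root and the discovered top and large nodes. The frame of a large node has the frame of its parent in $F$ as its parent. The other frames have no parent.
- **(I2)** `Lift`$(H_v,a)$ handles the discovered small nodes $v$ whose parent is not small. The frame of that parent is on the chain of $a$. The tree $P$ consists of $v$ and its discovered descendants, with the parents and the order that they have in $F$.
- **(I3)** From the outermost to the innermost active call, the handled nodes strictly decrease in the postorder of $F$.
- **(I4)** Once the call handling a non-root node $v$ is finished, a tree with root set $H_v$ has been appended to a list. This list is $G$ if $v$ is a top node. Otherwise, it belongs to the frame of a proper, non-root ancestor of $v$.

**An iteration of `Build`.** Let the call handle $v$ and have frame $a$, and suppose that `First` returns a pair. By (I1), both examples lie in the sets of all ancestors of $v$. Their classes differ, so one of them, say $x$, does not stop at $v$ in $F$. Apply (∗) to $x$ and $v$ to obtain $u$. Then $u$ precedes $v$ in postorder, and the parent $p$ of $u$ is an ancestor of $v$.

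We claim that $u$ is undiscovered. Otherwise, since $p$ is not small, some call handles $u$, and by (I3) that call is finished. By (I4), either $H_u\in\mathcal H(G)$, or $H_u\in\mathcal H(L_b)$ for a frame $b$ on the chain of $a$. In the first case $x$ is covered, and in the second case $x\notin R_a$. Both are impossible.

We select $H_u$. In `Place`, we choose *top* if $u$ is a top node and *lift* if $u$ is small. If $u$ is large, we choose *nest* when $a$ is the frame of $p$, and otherwise we jump to the frame of $p$. We check below that this jump is allowed. The invariants are preserved.

**An iteration of `Lift`.** Let the call handle $v$, and let $a_i$ be the frame of the parent of $v$. If $j>i$, we stop, which satisfies (I4). This includes the case $\pi=\bot$.

Otherwise, $\pi$ is an uncovered pair in $R_{a_i}$ whose examples stop at the same node $y$ of $P$. By (I1) and (I2), they lie in the sets of all ancestors of $y$ in $F$. One of them, say $x$, does not stop at $y$ in $F$. Apply (∗) to $x$ and $y$ to obtain $u$. There are two cases.

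1. *The node $u$ is a proper descendant of $v$.* Its parent is in $P$. The node $u$ itself is not in $P$, since otherwise $x$ would not stop at $y$ in $P$. We choose *grow* and insert $u$ at the position prescribed by $F$. This is allowed because $v$ is small.
2. *The node $u$ is an earlier sibling of an ancestor of $v$.* Since $x$ is uncovered and lies in $R_{a_i}$, the argument given for `Build` shows that $u$ is undiscovered. Its parent is the root or has a frame on the chain of $a$. We choose *help*, select $H_u$, and place it as before.

The invariants are again preserved. In particular, a node passed to `Place` never has a small parent, so only the call handling $v$ discovers proper descendants of $v$.

**The jumps are allowed.** Consider a chain with at least two frames. Its first frame belongs to a large node $v$. As $q\ge2$, the root of $T_v$ is an inner vertex, so it is reached by an example $x$ with $\lambda(x)\ne\lambda(z)$. The sides of the frames on the chain contain $x$ and avoid $z$. They come from cuts on one root-to-leaf path of $T$, and these cuts are distinct. Hence the chain has at most $\Delta$ frames.

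**Properties 1–3.** Every iteration of `Build` or `Lift` discovers a node or ends its call, so $\rho$ terminates. By Lemma 3.2, it ends with a solution list. The size of this list is at most the number of discovered nodes, which is at most $s$. By minimality of $s$, equality holds and every non-root node is discovered. This proves Properties 1 and 2. Property 3 follows from our choices in `Place` and from (I1) and (I2), because the current chain always ends in the frame of the innermost active call of `Top`.

**Property 4.** Suppose that we jump for a large node $u$ with parent $p$. Then the current chain contains the frame of another large child of $p$, which was discovered earlier. So the first large child of $p$ to be discovered causes no jump.

Fix a top node $v$ and consider the tree formed by $v$ and its large descendants. The number of jumps for nodes of this tree is at most the sum, over its non-leaf nodes, of the number of children minus one. This sum equals its number of leaves minus one. If $v$ has a large descendant, these leaves give disjoint subtrees of $T_v$ with at least $q$ leaves each. Thus there are at most $\max\{0,w(v)-1\}$ jumps below $v$. Summing over the top nodes gives $J\le\max\{0,W-1\}$. ∎

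### A.4 Proof of Corollary 3.5

Fix any anchor and let $q=\lceil\log_2\Delta\rceil+2$. For $k=1,2,\dots$, enumerate the runs of `Top`$(E)$ with budget $\lfloor k+k/q\rfloor$ that never skip or borrow. Stop when a complete run has a list of size at most $k$. By Lemmas 3.2 and 3.4, this first happens for $k=s$. Since $(q\Delta)^{1/q}=O(1)$, Lemma 3.3 gives the claimed bounds. ∎

## B Additional Material for Section 4

### B.1 Proof of Lemma 4.1

Let $\theta=(\Omega-M)/3>0$.

**Choosing the split.** The calls of `Top` in $\rho$ form a rooted tree under nesting. Give the initial call weight zero and every other call the weight of its top node. The *load* of a call is the total weight of the call and all calls nested in it. The initial call has load $\Omega\ge\theta$.

Choose a call $C$ of load at least $\theta$ whose direct subcalls $C_1,\dots,C_r$, listed in order of execution, all have load less than $\theta$. Define a set $X$ of calls as follows.

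- If the loads of $C_1,\dots,C_r$ sum to at least $\theta$, let $X$ be the shortest prefix whose loads do so. Their sum is less than $2\theta$.
- Otherwise, let $X=\{C\}$. Then $C$ has positive weight, so it is not the initial call. Its load is less than $M+\theta$.

Let $X^+$ consist of the calls in $X$ and all calls nested in them. In both cases, $X^+$ has weight at least $\theta$, and $X^+\cup\{C\}$ has weight at most $M+2\theta=\Omega-\theta$.

Let $G_1$ be the global list when $C$ starts, and let $G_2$ consist of the trees appended by the calls in $X^+$. A call of `Top` appends its own tree only when it ends. Hence $G_2$ directly follows $G_1$ in the final list. Let $G_3$ be the rest.

**The two runs.** The inner run starts with the call $C$, with $G$ and $B$ empty, and copies $\rho$ until the last call in $X$ ends. The outer run copies all of $\rho$, except that it chooses *skip* instead of *top* for the calls in $X$.

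We show that this copying is possible. A call of `Top` starts a new chain, so it neither reads nor changes the frames of other calls of `Top`. The global state is read only by `First`, whose argument depends only on the frames and, in `Lift`, on $P$. It therefore suffices to make each call of `First` return the same value as in $\rho$.

We maintain that every example covered in the copy is covered at the corresponding moment of $\rho$. This remains true after a skip, since $\rho$ appends a tree with the skipped side. Inside `First`$(Q)$, the copy proceeds as follows.

- If it has no uncovered pair in $Q$, then neither does $\rho$, and both return $\bot$.
- If its first uncovered pair is also uncovered in $\rho$, then this is the pair returned in $\rho$. The copy accepts it.
- Otherwise, an example of that pair lies in $H_v$ for a top node $v$ whose call has ended in $\rho$. Since $z\notin H_v$, the copy can borrow $H_v$. It does so and repeats.

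Each borrowing covers a new example, so this process terminates with the required value.

A copy never borrows the root set of a tree in its own list, because that set is already covered. So the inner run borrows only from $\mathcal H(G_1)$, and the outer run only from $\mathcal H(G_2)$. The outer run coincides with $\rho$ until its first skip, at which point its list is $G_1$. This proves Properties 1 and 2.

**The cost.** Fix one of the two runs, and let $U$ be the set of top nodes whose calls it does not enter. The outer run enters no call of $X^+$, and the inner run enters only calls of $X^+\cup\{C\}$. In both cases, $U$ has weight at least $\theta$.

Charge each copied selection to the node that it discovers in $\rho$. Charge each borrowing in `First` to the top node whose side is borrowed.

No node is charged twice. Copied selections discover distinct nodes, and a side is borrowed at most once. Moreover, $H_v$ is borrowed only after the call for $v$ has ended in $\rho$. Had the selection of $v$ been copied, the copy would by then have finished or skipped that call, and $H_v$ would already be covered.

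By Property 3 of Lemma 3.4, no proper descendant of a node in $U$ is charged. So there are at most $s-\sum_{v\in U}|T_v|$ selections. Every jump is copied from $\rho$, so there are at most $J$ jumps. This proves Property 3. ∎

## C Additional Material for Section 5

### C.1 Proof of Lemma 5.1

There are $n$ anchors and at most $2nd+1$ starting sets. A run with budget $t$ appends at most $t+1$ trees to $G$, so it causes at most $(t+1)2^{t+1}$ table operations. With a balanced search tree, each operation takes time polynomial in $n,d,t$. The running time follows from Lemma 3.3.

A candidate from a run with $B=\emptyset$ is a solution list by Lemma 3.2. Now consider a candidate $G_1G_2G_3$ obtained from the key $(I,B)$. We apply Lemma 3.2 to each part.

- The trees of $G_1$ were appended before anything was borrowed. Each is perfect outside the root sets of its predecessors.
- Each tree of $G_2$ is perfect outside the sides in $I$ and the root sets of its predecessors in $G_2$. We have $I\subseteq\mathcal H(G_1)$.
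- Each tree of $G_3$ is perfect outside the sides in $B$ and the root sets of its predecessors in $G_1G_3$. We have $B\subseteq\mathcal H(G_2)$.

The last root set is $E$ and all others are sides, so the candidate is a solution list.

If the reference run has cost at most $t$, its list is a candidate of size $s$. Suppose instead that both runs of Lemma 4.1 have cost at most $t$, and let $B_{\mathrm{in}}$ and $B_{\mathrm{out}}$ be their final sets of borrowed sides. The inner run ensures that the key $(B_{\mathrm{in}},B_{\mathrm{out}})$ holds a list with at most as many nodes as its own. The outer run queries this key. The resulting candidate has size at most $s$, and hence exactly $s$. ∎

### C.2 Proof of Theorem 5.2

For $t=1,2,\dots$, run `Join`$(7,t)$ and stop as soon as a candidate has size at most $t$. Every candidate is a solution list, so this cannot happen for $t<s$. We show that it happens for $t=s$. The running time then follows from Lemma 5.1.

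Let $T$ be a perfect tree of size $s$. For a vertex $y$ of $T$, let $\mu(y)$ be the largest number of disjoint subtrees with at least seven leaves each inside the subtree of $y$. Walk from the root to a leaf, always entering a child with the largest value of $\mu$. Choose as anchor an example $z$ that reaches this leaf. The trees $T_v$ of the top nodes are then exactly the subtrees hanging off the walk.

Consider a top node $v$, and let $y$ be the sibling of the root of $T_v$. By the choice of the walk, $w(v)\le\mu(y)$. In a family of disjoint subtrees, at most one has its root on the walk. Hence $\mu(y)\le1+W-w(v)$, and therefore
$$w(v)\le\frac{W+1}{2}.$$

If $W\le1$, then $J=0$ and the reference run has cost $s$.

If $W\ge2$, apply Lemma 4.1 with the weights $w$. Here $\Omega=W$ and $M\le(W+1)/2<W$. The tree $T_v$ has at least $7w(v)$ leaves, so $|T_v|\ge7w(v)-1\ge6w(v)$ when $w(v)\ge1$. The bound $|T_v|\ge6w(v)$ also holds when $w(v)=0$. For each of the two runs, we get
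$$\sum_{v\in U}|T_v|\;\ge\;6\cdot\frac{W-M}{3}\;\ge\;W-1\;\ge\;J.$$
So both runs have cost at most $s$.

In either case, Lemma 5.1 gives a candidate of size $s$ for $t=s$. ∎

### C.3 Proof of Theorem 5.3

Let $q=24$, and let $T$ be a perfect tree of size $s$ and depth at most $h$. Walk from the root to a leaf, always entering a largest child subtree, and choose an anchor that reaches this leaf. Give each top node $v$ the weight $|T_v|$. Then $\Omega\ge s-h$, $M\le s/2$, and $J\le W\le s/24$.

If $M<\Omega$, both runs of Lemma 4.1 have cost at most
$$s+J-\frac{\Omega-M}{3}\;\le\;s+\frac{s}{24}-\frac{s/2-h}{3}\;=\;\frac{7s}{8}+\frac h3.$$
If $M=\Omega$, the reference run itself satisfies this bound.

For $k=1,2,\dots$, run `Join`$(24,\lfloor7k/8+h/3\rfloor)$ until a candidate has size at most $k$. By Lemma 5.1, this first happens for $k=s$, within the claimed time. ∎

## D Additional Material for Section 6

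### D.1 Proof of Proposition 6.1

Let the polynomial factor of the assumed algorithm be $(nd)^c$, and fix an integer $k\ge2c/\varepsilon$. Take a formula without empty clauses, and divide its variables into $k$ groups of size at most $\lceil N/k\rceil$. Create one binary dimension for each assignment to each group. Then $\delta\le d\le k2^{\lceil N/k\rceil}$.

The zero vector is the only blue example. For each group, add the indicator vector of its assignments as a red example. For each clause, add the indicator vector of the group assignments that satisfy it as a red example.

In a perfect tree, the dimensions tested on the path of the zero vector contain a $1$ of every red example. Conversely, any $k$ dimensions with this property give a perfect path-shaped tree of size $k$. Such a set of dimensions must contain an assignment for every group, and every clause must be satisfied by one of its assignments. Hence $s\ge k$, with equality exactly when the formula is satisfiable.

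Run the assumed algorithm for the time it is allowed when $s=k$, and accept if it returns a tree of size $k$. As $k$ is a constant, this takes
$$2^{(1-\varepsilon)N+cN/k}\cdot(N+m)^{O(1)}\le2^{(1-\varepsilon/2)N}\cdot(N+m)^{O(1)}$$
time. ∎
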